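# The Sharp Horizon Exponent for Polyhedral Approximation of Concave Dynamic Programs with Interior Choices and Persistent Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukushima and Waki showed that suitable grids make their polyhedral lower and upper bounds on a concave value function arbitrarily tight. This paper determines how fast those grids must grow with the horizon $H=1/(1-\beta)$. Suppose that optimal choices keep a fixed relative distance from the boundary of the $n$-dimensional state space, and that shocks are absent or change with probability $O(1/H)$ per period. For a fixed tolerance, range of returns, and number of shock states, it then suffices to add $H^{\gamma}(\log H)^{O(n^2)}$ points to the vertices of the state space, or to use that many slopes, where $\gamma=1-2^{-\lfloor n/2\rfloor}$. The usual estimate is $H^{n/2}$. Examples show that $\gamma$ cannot be lowered for either bound. No smoothness or strict concavity is needed. Like the original theorem, the result concerns the existence of grids and not the cost of finding them.

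## 1 Introduction

This paper is about the number of grid points needed to bracket the value function $V$ of a concave dynamic program. Fukushima and Waki (2012), henceforth FW, replace the continuation value in the Bellman equation by an inner or an outer polyhedral approximation. Their main result (Theorems 2L and 2U) says that the two resulting fixed points enclose $V$, and come within any $\epsilon>0$ of it for suitable grids. It does not bound the size of those grids. Since an error is committed in every period, one expects the size to grow with the horizon $H=1/(1-\beta)$, which is large when agents are patient or periods are short.

Two kinds of estimate are available. The first uses the contraction property to bound the total error by $H$ times the one-period error (Santos and Vigo-Aguiar, 1998; Stachurski, 2008). A Lipschitz concave function of $n$ variables can be approximated within $\eta$ using $O(\eta^{-n/2})$ affine pieces or vertices (Dudley, 1974; Bronshtein and Ivanov, 1975), and this order is optimal (see Gaubert, McEneaney, and Qu, 2011). The outcome is a grid of size $O((H/\epsilon)^{n/2})$.

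The second kind comes from dual dynamic programming, which places affine pieces along simulated paths. Its complexity theory counts iterations (Lan, 2022; Zhang and Sun, 2022; Ju and Lan, 2023; Leclère, 2026), and the implied numbers of pieces grow at least linearly with the horizon. For $n\ge2$ we know of no earlier bound that is sublinear in $H$ for general concave problems, even without shocks.

Our aim is to find the true exponent, which turns out to be

$$\gamma=1-2^{-\lfloor n/2\rfloor}.$$

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Contraction estimate | 1/2 | 1 | 3/2 | 2 | 5/2 | 3 |
| $\gamma$ | 0 | 1/2 | 1/2 | 3/4 | 3/4 | 7/8 |

We add one assumption to those of FW, namely that optimal choices stay away from the boundary of the state space. Under it, Theorems 4L and 4U bound the grid size for every finite Markov chain of shocks. When shocks are absent or change with probability $O(1/H)$, and the other parameters are fixed, the bound is $H^\gamma$ up to logarithms. Theorems 6L and 6U give, for $n\ge2$, deterministic problems that need $H^\gamma/4$ points at a small fixed tolerance. The restriction on the shocks is needed, since independent shocks can force the exponent $n/2$ (section 5.3).

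The argument has several antecedents. We read the inner approximation as a lottery over grid points, as in Phelan and Townsend (1991), and the outer one as a lottery over slopes, as in FW's Theorem 3U. We show that the only motion that is expensive to imitate by lotteries is a rotation, and $\mathbb R^n$ has room for $\lfloor n/2\rfloor$ of these. For a single rotation the question is close to the study of invariant polygons by Dmitriev and Dynkin (1946) and Karpelevich (1951). For several we use Håstad's (1988) form of Khinchin's transference principle. The coordinates that isolate the rotations resemble those in the matrix theorem of Kreiss (1962). Our examples use a helix with widely separated frequencies, a device related to snowflake embeddings (Assouad, 1983), and count states through return times, in the spirit of Kac (1947).

The main limitation is that our grids, like those in FW's theorem, are built from the exact solution. The sharpness claim also concerns only the exponent of $H$. The accompanying powers of $1/\epsilon$ and $\log H$ are large, and we have not tried to optimize them.

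## 2 Setup

We use FW's model. The state space $X\subset\mathbb R^n$ is a polytope with non-empty interior. Shocks follow a Markov chain on a finite set $Z$ with transition probabilities $\pi(z'|z)$, and $\beta\in(0,1)$. The feasible set $\Gamma(x,z)=\{y\in X:h(x,y,z)\ge0\}$ is non-empty. The return $r(x,y,z)$ and the components of $h$ are continuous and concave in $(x,y)\in X\times X$. The value function is continuous and concave in $x$ and solves

$$V(x,z)=\max_{y\in\Gamma(x,z)}\Big\{r(x,y,z)+\beta\sum_{z'}\pi(z'|z)V(y,z')\Big\}.\tag{1}$$

A *grid* $\hat X$ is a finite subset of $X$ that includes its vertices. A *grid* $\hat P$ is a finite subset of $\mathbb R^n$ that includes $0$. For bounded $f:X\to\mathbb R$ put $f^*(p)=\inf_{x\in X}\{p\cdot x-f(x)\}$ and

$$\mathbb Lf(y)=\max_\mu\sum_{\hat x\in\hat X}\mu(\hat x)f(\hat x),\qquad \mathbb Uf(y)=\min_{\hat p\in\hat P}\{\hat p\cdot y-f^*(\hat p)\},$$

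where $\mu$ ranges over lotteries on $\hat X$ with mean $y$. Applying $\mathbb L$ or $\mathbb U$ to the continuation values in (1) defines the operators $\mathbb T^L$ and $\mathbb T^U$. FW prove that these are contractions whose fixed points satisfy $V^L\le V\le V^U$. We also write

$$r^*(p,q,z)=\min\{p\cdot x+q\cdot y-r(x,y,z):x\in X,\ y\in\Gamma(x,z)\}.$$

**Assumption I.** There is $\rho>0$ such that, for every $(x,z)$, some maximizer in (1) lies in $X_\rho=\{y:y+\rho(X-X)\subset X\}$.

Necessarily $\rho\le1/2$. The assumption concerns only the boundary of $X$, so the constraints $h\ge0$ may bind in any pattern. If $\Gamma$ takes values in the interior of $X$, compactness gives one $\rho$ for all $\beta$.

Let $\Delta>0$ be an upper bound on $\max r-\min r$, and put

$$H=\frac1{1-\beta},\qquad H_z=\frac1{1-\beta\pi(z|z)},\qquad J_z=\frac H{H_z},\qquad d=\lfloor n/2\rfloor,\qquad\gamma=1-2^{-d}.$$

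Thus $H_z$ is the expected discounted length of a spell in state $z$. Without shocks, $J_z=1$.

Throughout, $|\cdot|$ is the Euclidean norm, and $C$ and $c$ denote positive constants that depend only on the dimension and may change between occurrences. Random variables take finitely many values, processes are adapted, and $\mathrm E_t$ is expectation given the history up to time $t$.

## 3 Approach

We construct the grids in three steps, with all proofs in appendix A. The first step replaces a rotation of the $d$-dimensional torus by a random rotation drawn from a small finite group.

**Lemma 1.** *Let $d\ge1$, $\omega\in\mathbb R^d$, and $0<\delta\le1$. There are a lattice $\Lambda\supset\mathbb Z^d$ with $[\Lambda:\mathbb Z^d]\le C\delta^{-(1-2^{-d})}$ and a random $\xi\in\Lambda$ such that $\mathrm E\xi=\omega$, $\mathrm E|\xi-\omega|^2\le\delta$, and $|\xi-\omega|\le1$.*

Rounding each coordinate separately gives only the index $\delta^{-d/2}$.

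The second step shows that any bounded path can be followed for $T$ periods by lotteries on about $T^\gamma$ points. The norm below will describe the perturbations of a transition that concavity makes available. Its unit ball can be very thin, so it matters that the constant does not depend on it.

**Lemma 2.** *Let $\|\cdot\|_\circ$ be any inner product norm on $\mathbb R^n\times\mathbb R^n$. Let $M\ge1$, and let $(a_t)_{t\ge0}$ satisfy $\|(a_t,a_{t+1})\|_\circ\le M$ for all $t$. For each integer $T\ge1$ and $\eta\in(0,1/2]$ there are a set $G\subset\mathbb R^n$, a process $(u_t)_{t\ge0}$ with $u_0=0$, and a stopping time $\tau\ge1$ such that:*

*(i) $\mathrm Eu_t=0$ and $\|(u_t,\mathrm E_tu_{t+1})\|_\circ\le1$ for all $t$;*

*(ii) $a_t+u_t\in G$ for $t<\tau$, and $\Pr(\tau\le T)\le\eta$;*

*(iii) $|G|\le C(M\log(2T/\eta))^{5n}T^\gamma$.*

The third step shows that a Bellman inequality needs to be imposed at only a few points. Define

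$$\Phi(R,H)=\min\Big\{R^{n/2}H,\ \big(R(1+\log H)\big)^{23n^2}H^\gamma\Big\}.$$

We allow the next state to depend on the next shock, so that the lemma covers both (1) and its conjugate.

**Lemma 3.** *Let $D\subset\mathbb R^n$ be a polytope, and let $D_0$ be a convex set with non-empty interior such that $D_0+\rho(D-D)\subset D$ for some $\rho>0$. For each $z$ let $F_z:D\to\mathbb R$ be continuous and concave with $\max F_z-\min F_z\le S$, and let $f_z:D\times D_0^Z\to\mathbb R\cup\{-\infty\}$ be concave. Suppose that for all $x\in D$ and $z\in Z$,*

$$F_z(x)=\max_{y\in D_0^Z}\Big\{f_z(x,y)+\beta\sum_{z'}\pi(z'|z)F_{z'}(y_{z'})\Big\}.\tag{2}$$

*For $0<\epsilon<S$ there is a set $G\subset D$ of at most $C\sum_z\Phi(J_zS/(\rho\epsilon),H_z)$ points with the following property. If concave functions $W_z:D\to\mathbb R$ satisfy*

$$W_z(x)\ge f_z(x,y)+\beta\sum_{z'}\pi(z'|z)W_{z'}(y_{z'})\quad\text{for all }y\in D_0^Z,\ z\in Z\tag{3}$$

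*whenever $x$ is in $G$ or is a vertex of $D$, then $W_z\ge F_z-\epsilon$ on $D_0$ for all $z$.*

This yields quantitative versions of FW's Theorems 2L and 2U.

**Theorem 4L.** *Let Assumption I hold, let $0<\epsilon\le\Delta$, and put $R=\Delta/(\rho^2\epsilon)$. There is a set $\bar X\subset X$ of at most $C\sum_z\Phi(J_zR,H_z)$ points such that $V-\epsilon\le V^L\le V$ for every grid $\hat X\supset\bar X$.*

**Theorem 4U.** *Under the same hypotheses there is a set $\bar P\subset\mathbb R^n$ of at most $C\sum_z\Phi(J_zR,H_z)$ points such that $V\le V^U\le V+\epsilon$ for every grid $\hat P\supset\bar P$.*

The first term of $\Phi$ is elementary. We include it because, for $n\ge2$, it keeps the bound below the contraction estimate $C|Z|(HR)^{n/2}$ for all parameter values. The new content is the second term. If $\pi(z|z)\ge1-\kappa/H$ for all $z$, then $J_z\le1+\kappa$, and the number of points is at most

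$$C|Z|\big((1+\kappa)R(1+\log H)\big)^{23n^2}H^{\,1-2^{-\lfloor n/2\rfloor}}.$$

## 4 Implementation

We now explain how a model can be made to satisfy Assumption I, and why the assumption cannot simply be dropped.

### 4.1 Penalizing the constraints

If each $V(\cdot,z)$ is $L$-Lipschitz, one can use an exact penalty of the kind in Zhang and Sun (2022). Take the state space $X+(X-X)$, the constant feasible set $X$, and the return

$$r^+(x,y,z)=\max\{r(x',y',z)-L|x-x'|-L|y-y'|:x'\in X,\ y'\in\Gamma(x',z)\}.$$

The function $\max_{x'\in X}\{V(x',z)-L|x-x'|\}$ equals $V$ on $X$. It solves the new Bellman equation, because $y=y'$ is optimal for given $(x',y')$. The new problem satisfies Assumption I with $\rho=1/3$, and the range of $r^+$ is at most $\Delta+6L\operatorname{diam}X$. Theorems 4L and 4U therefore apply to the operators of this reformulated problem.

### 4.2 Continuity alone gives no bound

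Let $X=[0,1]^2$, $\Gamma(x)=\{x\}$, $\beta=1/2$, and $r=f(x)=\min\{1,\sqrt{x_1x_2}/s\}$ with $0<s<1$. Then $V=2f$ and $V^L=f+\mathbb Lf$.

If the error is at most $1/4$, each $x$ with $x_1x_2=s^2$ is the mean of a lottery on $\hat X$ under which $f\ge1/2$ with probability at least $1/2$. By Markov's inequality, one such outcome satisfies $\hat x\le5x$, and hence $x_1/20\le\hat x_1\le5x_1$. As $x_1$ ranges over $[s^2,1]$, this forces $|\hat X|\ge\log_{10}(1/s)$. So no bound in terms of $X$, $\beta$, $\Delta$, and $\epsilon$ alone is possible.

## 5 Examples

We next show that the exponent $\gamma$ is attained. For $n=1$ it is zero, so let $n\ge2$.

### 5.1 Problem description

Let $Q$ rotate $d$ mutually orthogonal planes of $\mathbb R^n$ through angles $\omega_1,\dots,\omega_d$, and fix the remaining direction if $n$ is odd. Given integers $H\ge2$ and $q\ge1$ with $q^2\le H$, put

$$k_j=(H/q^2)^{1-2^{-j}},\qquad j=0,\dots,d.$$

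Call $Q$ *$(H,q)$-tuned* if, for $j=1,\dots,d$, the angle $q\omega_j$ lies in $(1/(2k_j),1/k_j)$ modulo $2\pi$.

There are no shocks. Let $\beta=1-1/H$, $X=[-2,2]^n$, and $\Gamma(x)=\{y:|y|\le1\}$. We use the returns

$$r_L(x,y)=-|y-Qx|,\qquad r_U(x,y)=-2|y-Qx|-(1-\beta)|x|^2.$$

Both problems satisfy Assumption I with $\rho=1/4$, and we may take $\Delta=10n$. Fix a unit vector $x_0$ whose component in each of the $d$ planes has length $d^{-1/2}$.

### 5.2 Accuracy and grid size

A process that follows a tuned rotation closely cannot often revisit a state soon. The $j$th plane rules out return times between $k_{j-1}$ and $k_j$.

**Lemma 5.** *There is $c_0>0$, depending only on $n$, with the following property. Let $Q$ be $(H,q)$-tuned, let $X_0=x_0$, and let $X_1,\dots,X_H$ be a process with values in a finite set $G\subset\mathbb R^n$. Put $u_t=Q^{-t}X_t-x_0$ and $\delta_t=|\mathrm E_tu_{t+1}-u_t|$. If*

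$$\mathrm E|u_H|+\sum_{t<H}\mathrm E\delta_t\le c_0,\tag{4}$$

*then $|G|\ge(H/q^2)^\gamma/4$.*

In the next two theorems, $\epsilon_n\in(0,1]$ is a constant that depends only on $n\ge2$.

**Theorem 6L.** *Let the return be $r_L$. (i) If $Q$ is $(H,1)$-tuned, every grid with $V^L\ge V-\epsilon_n$ has $|\hat X|\ge H^\gamma/4$. (ii) There is a single $Q$ such that, for infinitely many integers $H$, every such grid has $|\hat X|\ge(H/\log^2H)^\gamma/4$.*

**Theorem 6U.** *Let the return be $r_U$. If $Q$ is $(H,1)$-tuned, every grid with $V^U\le V+\epsilon_n$ has $|\hat P|\ge H^\gamma/4$.*

Combined with Theorems 4L and 4U, these settle the exponent. Consider deterministic problems on $[-2,2]^n$ with $\rho=1/4$ and $\Delta=10n$, and fix any tolerance $\epsilon\le\epsilon_n$. For each of the two operators, the worst-case size of the smallest adequate grid is $H^{\gamma+o(1)}$ as the integer $H$ tends to infinity.

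### 5.3 Comparison with independent shocks

A standard quantization argument shows why persistence matters. Let $z$ be independent and uniform on $\{0,1\}^n$, and let $X=[-1,2]^n$, $\Gamma(x,z)=\{(x+z)/2\}$, and $r=-|x|^2$. Assumption I holds with $\rho=1/6$.

Start at $(x,z)=(0,0)$. Let $x_t$ be the true state and $X_t$ the state generated by the lotteries that attain $V^L$. Given the shocks, $X_t$ has mean $x_t$, so $V-V^L=\sum_t\beta^t\mathrm E|X_t-x_t|^2$.

The state $x_{t+1}$ is uniform on $2^{-t}\mathbb Z^n\cap[0,1)^n$. Put $a=|\hat X|^{-1/n}/6$. Once $2^{-t}\le a$, the probability that $x_{t+1}$ is within $a$ of $\hat X$ is at most $|\hat X|(3a)^n\le1/2$. If $|\hat X|\le H^{n/2}$, this happens after $O(\log H)$ periods, so the error is at least $Ha^2/4$ for large $H$. An error of at most one thus requires $|\hat X|\ge(H/144)^{n/2}$.

## A Proofs

### A.1 Proof of Lemma 1

We use the following theorem of Håstad (1988). For a full-rank lattice $\mathcal L\subset\mathbb R^m$ and a point $w$, some non-zero $v$ in the dual lattice satisfies

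$$\operatorname{dist}(w,\mathcal L)\le(6m^2+1)\operatorname{dist}(v\cdot w,\mathbb Z)/|v|.$$

Put $b=6(d+1)^2+1$ and $B=2b\sqrt d$.

Consider the lattice $\mathcal K=\{(k,k\omega-p):k\in\mathbb Z,\ p\in\mathbb Z^d\}$, and call $\max\{\sqrt{\delta|k|},|y|\}$ the *size* of $(k,y)$. For $j=1,\dots,d$ in turn, choose $(k_j,y_j)\in\mathcal K$ of least size $a_j$ outside the span of its predecessors. The $d$ coordinate vectors of $\{0\}\times\mathbb Z^d$ have size one, so $0<a_1\le\dots\le a_d\le1$. Let $A_j=a_1\cdots a_j$ and $A_0=1$. We claim that

$$a_jA_j\ge\delta/d.\tag{5}$$

If $k_1=\dots=k_j=0$, then $a_1=\dots=a_j=1$ and (5) holds. Otherwise the matrix with rows $(k_i,y_i)$, $i\le j$, has a non-zero $j\times j$ minor that uses the first column. Subtracting multiples of that column from the others shows that the minor is an integer. Expanding along the first column and using Hadamard's inequality gives

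$$1\le\sum_{i\le j}\frac{a_i^2}\delta\cdot\frac{A_j}{a_i}\le\frac{d\,a_jA_j}\delta,$$

which is (5). Equivalently, $A_j^2\ge A_{j-1}\delta/d$. By induction,

$$A_d\ge(\delta/d)^{1-2^{-d}}.\tag{6}$$

Choose orthonormal vectors $e_d,e_{d-1},\dots,e_1\in\mathbb R^d$, in that order, with $e_j$ orthogonal to $y_1,\dots,y_{j-1}$. Fix $j$. The lattices

$$\mathcal L=\{(a_j^2t/\delta,\,a_jm):m\in\mathbb Z^d,\ t+m\cdot\omega\in\mathbb Z\},\qquad\{(\delta k/a_j^2,\,y/a_j):(k,y)\in\mathcal K\}$$

are dual to each other. A vector of length less than one in the second comes from a vector of size less than $a_j$, so it is orthogonal to $w=(0,Be_j)$. Håstad's theorem gives $\operatorname{dist}(w,\mathcal L)\le b$. Hence some $m_j\in\mathbb Z^d$ satisfies

$$|a_jm_j-Be_j|\le b,\qquad\operatorname{dist}(m_j\cdot\omega,\mathbb Z)\le b\delta/a_j^2.$$

Let $N$ be the integer matrix with rows $m_j$. The matrix $\operatorname{diag}(a_j)N$ is within $b\sqrt d=B/2$, in operator norm, of $B$ times an orthogonal matrix. Its singular values therefore lie in $[B/2,3B/2]$. So $\Lambda=N^{-1}\mathbb Z^d$ contains $\mathbb Z^d$ with index $|\det N|\le(3B/2)^d/A_d$, and (6) gives the stated bound.

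Round the coordinates of $N\omega$ to adjacent integers, independently and without bias, and let $\xi$ be $N^{-1}$ times the result. The $j$th rounding has variance at most $\operatorname{dist}(m_j\cdot\omega,\mathbb Z)$, and the $j$th column of $N^{-1}$ has length at most $2a_j/B$. Thus $\mathrm E\xi=\omega$ and $\mathrm E|\xi-\omega|^2\le4bd\delta/B^2\le\delta$. Finally, $|\xi-\omega|\le2\sqrt d/B\le1$. ∎

### A.2 Proof of Lemma 2

*Step 1: coordinates.* For $v\in\mathbb R^n$, let $\|v\|_\Pi^2$ be the minimum of $\sum_{t\ge0}\|(v_t,v_{t+1})\|_\circ^2$ over square-summable sequences with $v_0=v$. This is a projection problem in a Hilbert space, so the minimizer is unique and linear in $v$. Its tails are also minimizers. It therefore equals $(A^tv)_{t\ge0}$ for a real matrix $A$ of spectral radius less than one.

The norm $\|\cdot\|_\Pi$ comes from an inner product, and $\|v\|_\Pi^2=\min_{v'}\{\|(v,v')\|_\circ^2+\|v'\|_\Pi^2\}$, with the minimum at $v'=Av$. For all $v,v',w$ we then have

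$$\langle v,w\rangle_\Pi=\langle(v,v'),(w,Aw)\rangle_\circ+\langle v',Aw\rangle_\Pi.\tag{7}$$

Indeed, (7) holds at $v'=Av$ by polarization, and its right side is independent of $v'$ by the first order condition at $w$.

Extend both inner products to Hermitian ones, linear in the first argument. Schur's theorem gives a $\Pi$-orthonormal basis of $\mathbb C^n$ with $Ae_j=\lambda_je_j+\sum_{i<j}\alpha_{ij}e_i$. Put $\kappa_j=1-|\lambda_j|^2>0$, so that $\kappa_j/2\le1-|\lambda_j|\le\kappa_j$.

Since $A$ is a $\Pi$-contraction, so is its compression $B$ to the span of $e_i$ and $e_j$. Hence $0\le\det(I-B^*B)=\kappa_i\kappa_j-|\alpha_{ij}|^2$. Also, $\|(e_j,Ae_j)\|_\circ^2=1-\|Ae_j\|_\Pi^2\le\kappa_j$.

Define coordinates $\phi_j(v)=\sqrt{\kappa_j}\langle v,e_j\rangle_\Pi$, so that $v=\sum_j\phi_j(v)e_j/\sqrt{\kappa_j}$. The two preceding inequalities give

$$\|(v,Av)\|_\circ\le\sum_j|\phi_j(v)|,\qquad|\phi_j(Av)-\lambda_j\phi_j(v)|\le\kappa_j\sum_{i>j}|\phi_i(v)|.\tag{8}$$

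Taking $w=\sqrt{\kappa_j}e_j$ in (7) gives

$$|\phi_j(a_t)-\bar\lambda_j\phi_j(a_{t+1})|\le\kappa_j\Big(M+\sum_{i<j}|\phi_i(a_{t+1})|\Big).\tag{9}$$

The numbers $s_j=\sup_t|\phi_j(a_t)|$ are finite, so (9) implies $s_j\le2(M+\sum_{i<j}s_i)$. Thus $M+\sum_js_j\le3^nM$. Let $\zeta_j=\lambda_j/|\lambda_j|$, with $\zeta_j=1$ if $\lambda_j=0$. Since $|\zeta_j-\lambda_j|\le\kappa_j$, another use of (9) yields

$$|\phi_j(a_t)|\le3^nM,\qquad|\phi_j(a_{t+1})-\zeta_j\phi_j(a_t)|\le3^nM\kappa_j.\tag{10}$$

*Step 2: random rotations.* Let $q=\lceil C_1M\log(2T/\eta)\rceil$, where $C_1$ is large in terms of $n$. The constants $C$ below do not depend on $C_1$, except in the final count.

As $A$ is real, there is $\omega\in\mathbb R^d$ such that every non-real $\zeta_j$ has the form $\exp(\pm2\pi\mathrm i\omega_l)$. If $d\ge1$, apply Lemma 1 to $q\omega$ with $\delta=1/T$, and for these $j$ set $\chi_j=\exp(\pm2\pi\mathrm i\xi_l/q)$. For real $\zeta_j$ set $\chi_j=\zeta_j$. Then $\chi=(\chi_j)$ takes values in a multiplicative group $\mathcal G$ of order at most $Cq^dT^\gamma$, and Taylor's formula gives

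$$|\chi_j-\zeta_j|\le C/q,\qquad\mathrm E|\chi_j-\zeta_j|^2+|\mathrm E\chi_j-\zeta_j|\le C/(q^2T).\tag{11}$$

In particular $|\mathrm E\chi_j|\ge1/2$.

*Step 3: the process.* We construct $v_t\in\mathbb C^n$, with $v_0=0$, such that up to time $\tau$

$$\phi_j(a_t+v_t)=\theta_j(t)g_j(t),\qquad\theta(t)\in\mathcal G,\quad g_j(t)\in\phi_j(a_0)+q^{-1}(\mathbb Z+\mathrm i\mathbb Z).$$

Start with $\theta_j(0)=1$ and $g_j(0)=\phi_j(a_0)$. At time $t<\tau$, draw a fresh copy of $\chi$ and put $\theta(t+1)=\theta(t)\chi$. Independently, obtain $g_j(t+1)$ by rounding the real and imaginary parts of

$$\tilde g_j=\frac{\phi_j(a_{t+1}+Av_t)}{\theta_j(t)\,\mathrm E\chi_j}$$

to adjacent mesh points without bias. For $t\ge\tau$ put $v_{t+1}=Av_t$. In both cases $\mathrm E_tv_{t+1}=Av_t$. Define

$$\nu_j(t+1)=\phi_j(v_{t+1}-Av_t),\qquad w_j(t)=\sum_{s=1}^t\lambda_j^{t-s}\nu_j(s).$$

Let $\tau$ be the first time at which some $|w_j(t)|$ exceeds $\sigma=3^{-n}$.

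Suppose that $|w_j(s)|\le2\sigma$ for all $j$ and all $s\le t$. By (8), the numbers $b_j=\max_{s\le t}|\phi_j(v_s)|$ satisfy

$$b_j\le2\sigma+\frac{\kappa_j}{1-|\lambda_j|}\sum_{i>j}b_i\le2\sigma+2\sum_{i>j}b_i.$$

Downward induction on $j$ gives

$$\sum_j|\phi_j(v_t)|\le(3^n-1)\sigma\le1.\tag{12}$$

*Step 4: estimates.* Let $t<\tau$, so that (12) holds. By (8), (10), and (11),

$$|g_j(t)|+|\tilde g_j|\le CM,\qquad|\tilde g_j-g_j(t)|\le CM(\kappa_j+1/T).$$

Rounding a real number that lies at distance $s$ from some mesh point has variance at most $s/q$, and $g_j(t)$ is a mesh point. Moreover,

$$\nu_j(t+1)=\theta_j(t)\big[\chi_j(g_j(t+1)-\tilde g_j)+(\chi_j-\mathrm E\chi_j)\tilde g_j\big].$$

Using $q\ge M$, we obtain

$$|\nu_j(t+1)|\le CM/q,\qquad\mathrm E_t|\nu_j(t+1)|^2\le CM(\kappa_j+1/T)/q.$$

For large $C_1$ the first bound is at most $\sigma$. Then $|w_j|\le2\sigma$ at time $\tau$, and $|w_j|$ does not increase afterwards. So (12) holds at all times. Set $u_t=\operatorname{Re}v_t$. Since $A$ is real and taking real parts does not increase $\|\cdot\|_\circ$, (8) and (12) give (i).

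For fixed $t\le T$, $w_j(t)$ is a sum of martingale differences bounded by $CM/q$. Their conditional variances total at most $CM/q$, because $\sum_{k<T}|\lambda_j|^{2k}(\kappa_j+1/T)\le2$.

Freedman's (1975) inequality says that a real martingale started at zero, with increments bounded by $b$ and total conditional variance at most $\Sigma$, exceeds $a$ in absolute value with probability at most $2\exp(-a^2/(2\Sigma+2ab))$. Applying it to real and imaginary parts and summing over $j$ and $t$ gives $\Pr(\tau\le T)\le4nT\exp(-q/(CM))$. This is at most $\eta$ for large $C_1$.

Let $G$ consist of the real parts of all vectors with coordinates $\theta_jg_j$, where $\theta\in\mathcal G$ and each $g_j$ is a mesh point with $|g_j|\le CM$. Then (ii) holds, and $|G|\le Cq^dT^\gamma(Mq)^{2n}$ gives (iii). ∎

### A.3 Proof of Lemma 3

*Step 1: removing the shocks.* Suppose the lemma is known when $|Z|=1$, for discount factors in $[0,1)$. Fix $z$, put $b=\beta\pi(z|z)$, and define the concave function

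$$f(x,y')=\sup\Big\{f_z(x,y)+\beta\sum_{z'\ne z}\pi(z'|z)F_{z'}(y_{z'}):y\in D_0^Z,\ y_z=y'\Big\}.$$

Then $F_z(x)=\max_{y'}\{f(x,y')+bF_z(y')\}$ and $1/(1-b)=H_z$. Take the set provided for this equation at tolerance $\epsilon/J_z$, and let $G$ be the union of these sets over $z$.

Given $(W_z)$, let $e=\max_z\sup_{D_0}(F_z-W_z)$. This is finite, since a concave function on a polytope is bounded below. Because $(\beta-b)/(1-b)=1-1/J_z$, the function $W_z+(1-1/J_z)e$ satisfies (3) for the equation just defined. Therefore $F_z-W_z\le\epsilon/J_z+(1-1/J_z)e$ on $D_0$. At a $z$ attaining $e$, this gives $e\le\epsilon$.

From now on $|Z|=1$, we drop the index $z$, and we rescale so that $S=1>\epsilon$.

*Step 2: normalizations.* Let $\|\cdot\|$ be the norm with unit ball $D-D$. The function $F$ satisfies (3) at every $x$, and (3) is preserved by minima and convex combinations. We may thus replace $W$ by $\min\{W,F\}$.

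Put $g=F-W\ge0$ and $e=\sup_{D_0}g$. It suffices to prove $e\le\epsilon$ when $e\le1$. If $e>1$, applying that case to $F-g/e$ gives a contradiction.

At any $x$ where (3) holds, and for any maximizer $y$ in (2),

$$g(x)\le\beta g(y).\tag{13}$$

Applying this at the vertices gives $\min F-1\le W\le\max F$ on $D$. Any segment from a point of $D$ to a point of $D_0$ can be extended by length $\rho$ within $D$. So, with $K=2/\rho$, concavity yields

$$W(y)\ge W(y')-K\|y-y'\|\qquad(y\in D_0,\ y'\in D).\tag{14}$$

The same holds for $F$.

Replace $f(x,y)$ by $\sup_{y'\in D_0}\{f(x,y')-K\|y-y'\|\}$. By (14) this preserves (2), its existing maximizers, and (3). The new $f$ is concave and satisfies

$$0\le F(x)-f(x,y)-\beta F(y)\le K+1\qquad(x\in D,\ y\in D_0).\tag{15}$$

Neither of the two constructions of $G$ below depends on $W$.

*Step 3: the first term of $\Phi$.* By John's theorem we may choose coordinates with $\|v\|\le|v|\le\sqrt n\|v\|$. By Bronshtein and Ivanov (1975), a convex body of diameter at most $C$ in $\mathbb R^{n+1}$ lies within $\eta$ of the convex hull of at most $C\eta^{-n/2}$ of its points. Let $(x^i,t^i)$ be such points for $\{(x,t):x\in D,\ \min F-1\le t\le F(x)\}$.

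Let $G$ contain the first $\lceil H\rceil$ states of an optimal path from each $x^i$. Since $\beta^H\le1/2$, (13) gives $g(x^i)\le e/2$. For $y\in D_0$, approximate $(y,F(y))$ by a convex combination of the $(x^i,t^i)$. Concavity and (14) give $g(y)\le e/2+(K+1)\eta$. Taking $\eta=\epsilon/(2K+2)$ yields $e\le\epsilon$ with $|G|\le C(\rho\epsilon)^{-n/2}H$.

*Step 4: following an average of time shifts.* Let $\eta\in(0,1/2]$. By a volume argument, $D_0$ can be partitioned into $m\le(5/\eta)^n$ cells of $\|\cdot\|$-diameter at most $\eta$. Fix an optimal path $(x_s)$ in $D_0$, an integer $T\ge1$, and a cell. Let $I$ be the set of $s\in\{0,\dots,T-1\}$ with $x_s$ in that cell, and suppose that $|I|\ge\eta T/m$. We show that imposing (3) on one set from Lemma 2 ensures

$$\frac1{|I|}\sum_{s\in I}g(x_s)\le\frac{\beta^T}{|I|}\sum_{s\in I}g(x_{s+T})+CK\eta.\tag{16}$$

Choose affinely independent $y_0,\dots,y_n\in D_0$. Within this step, let $(x_s)$ denote the periodic sequence obtained by repeating

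$$x_0,\dots,x_{2T},\ y_0,y_0,y_1,y_0,y_2,y_0,\dots,y_n,y_0.$$

Indices are taken modulo its length $\ell=2T+2n+3$. The pairs $\mathbf x_s=(x_s,x_{s+1})$ affinely span $\mathbb R^{2n}$, and their average has the form $(\bar x,\bar x)$. Hence the compact set

$$\Omega=\Big\{\sum_sw(s)\mathbf x_s:\sum_sw(s)=0,\ \max_s|w(s)|\le1/\ell\Big\}$$

spans $\mathbb R^{2n}$.

Choose $\mathbf b_1,\dots,\mathbf b_{2n}\in\Omega$ with the largest absolute determinant, and let $w_1,\dots,w_{2n}$ be weights that represent them. For $\mathbf v=\sum_ic_i\mathbf b_i$ define

$$\|\mathbf v\|_\circ=\frac{\sqrt{2n}}\eta\Big(\sum_ic_i^2\Big)^{1/2},\qquad w_{\mathbf v}=\sum_ic_iw_i.$$

By Cramer's rule, vectors in $\Omega$ have $|c_i|\le1$, and hence norm at most $2n/\eta$. The weights $w_{\mathbf v}$ are linear in $\mathbf v$, sum to zero, and represent $\mathbf v$. They satisfy $\max_s|w_{\mathbf v}(s)|\le\eta/\ell$ when $\|\mathbf v\|_\circ\le1$.

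Define probability vectors $\mu_t$ and a path $a_t$ by

$$\mu_t(s)=(1-\eta)\frac{\mathbf 1\{s-t\in I\}}{|I|}+\frac\eta\ell,\qquad a_t=\sum_s\mu_t(s)x_s-\bar x.$$

Then $(a_t,a_{t+1})=\sum_s(\mu_t(s)-1/\ell)\mathbf x_s\in(\ell/|I|)\Omega$. So Lemma 2 applies with $M=C\eta^{-n-2}$. Translate its set by $\bar x$, intersect it with $D_0$, and impose (3) there.

Put $X_t=\bar x+a_t+u_t$ and $Y_t=\mathrm E_tX_{t+1}$. By part (i) of that lemma,

$$(X_t,Y_t)=\sum_s\tilde\mu_t(s)\mathbf x_s,\qquad\tilde\mu_t=\mu_t+w_{(u_t,\mathrm E_tu_{t+1})},$$

where $\tilde\mu_t$ is a random probability vector with mean $\mu_t$. Thus $X_t,Y_t\in D_0$, and concavity gives

$$\mathrm Ef(X_t,Y_t)\ge\sum_s\mu_t(s)f(\mathbf x_s),\qquad\mathrm EW(X_T)\ge\sum_s\mu_T(s)W(x_s).\tag{17}$$

For $t<\tau$, (3) and Jensen's inequality give $W(X_t)\ge f(X_t,Y_t)+\beta\mathrm E_tW(X_{t+1})$. The same inequality holds for $F$ at all times. Iterate with $W$ before $\tau$ and with $F$ afterwards. Since $0\le F-W\le1$ on $D_0$, the switch costs at most $\Pr(\tau\le T)\le\eta$, so

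$$W(X_0)\ge\sum_{t<T}\beta^t\mathrm Ef(X_t,Y_t)+\beta^T\mathrm EW(X_T)-\eta.\tag{18}$$

Write $\bar F_t=\sum_s\mu_t(s)F(x_s)$. The transitions $\mathbf x_0,\dots,\mathbf x_{2T-1}$ are optimal. For $t<T$, each of the other $2n+3$ transitions has weight exactly $\eta/\ell$ under $\mu_t$. By (15),

$$\sum_s\mu_t(s)f(\mathbf x_s)\ge\bar F_t-\beta\bar F_{t+1}-CK\eta/\ell.$$

Substituting this and (17) into (18) and telescoping gives

$$\bar F_0-W(X_0)\le\beta^T\sum_s\mu_T(s)g(x_s)+CK\eta.$$

Replacing $\mu_0$ and $\mu_T$ by the uniform distributions on $I$ and $I+T$ changes the averages of $F$ and $g$ by at most $\eta$ each. For $s\in I$ we have $\|x_s-X_0\|\le2\eta$, so $W(x_s)\ge W(X_0)-2K\eta$. This proves (16).

*Step 5: doubling the window.* Let $L=\lceil\log_2H\rceil$, and choose one optimal path starting in each cell. Let $G$ be the union of the sets from Step 4 over these paths, over $T=1,2,4,\dots,2^L$, and over all cells with $|I|\ge\eta T/m$.

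For one of the paths, let $\alpha_T$ and $\alpha_T'$ be the averages of $g(x_s)$ over $0\le s<T$ and over $T\le s<2T$. The omitted cells account for at most $\eta T$ indices. Summing (16) with weights $|I|/T$ therefore gives

$$\alpha_T\le\beta^T\alpha'_T+CK\eta.$$

As $\alpha_{2T}=(\alpha_T+\alpha_T')/2$, it follows that $\alpha_T\le\alpha_{2T}+CK\eta$. For $T=2^L$ it also follows that $\alpha_T\le e/2+CK\eta$. Hence $g(x_0)=\alpha_1\le e/2+C(L+1)K\eta$.

Every point of $D_0$ is within $\eta$ of some starting point, and $g$ is $2K$-Lipschitz on $D_0$. So $e\le C(L+1)K\eta$, which is at most $\epsilon$ for $\eta=c\rho\epsilon/(1+\log H)$.

We used Lemma 2 at most $m^2(L+1)\le C\eta^{-2n-1}$ times. Each time $T\le2H$ and $\log(2T/\eta)\le C/\eta$, so each set has at most $C\eta^{-5n(n+3)}H^\gamma$ points. Since $5n^2+17n+1\le23n^2$, this gives the second term of $\Phi$. ∎

### A.4 Proof of Theorem 4L

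We first show that

$$S_0:=\max_z\Big(\max_XV(\cdot,z)-\min_XV(\cdot,z)\Big)\le\Delta/\rho.\tag{19}$$

Let $y\in X_\rho$ and let $x^+$ maximize $V(\cdot,z')$. The contraction $x\mapsto y+\rho(x-x^+)$ maps $X$ into itself, and its fixed point $x$ satisfies $y=\rho x^++(1-\rho)x$. So $V(y,z')$ is within $(1-\rho)S_0$ of $\max_XV(\cdot,z')$. Using this in (1) gives $S_0\le\Delta+(1-\rho)S_0$, which is (19).

Apply Lemma 3 with $D=X$, $D_0=X_{\rho/2}$, margin $\rho/2$, $F_z=V(\cdot,z)$, and $S=\Delta/\rho$. Let $f_z(x,(y_{z'}))$ equal $r(x,y,z)$ if all the $y_{z'}$ equal some $y\in\Gamma(x,z)$, and $-\infty$ otherwise. Assumption I gives (2). Let $\bar X$ be the resulting set.

For a grid $\hat X\supset\bar X$, the functions $W_z=\mathbb LV^L(\cdot,z)$ are concave and satisfy $W_z\ge V^L(\cdot,z)$ on $\hat X$. So $V^L=\mathbb T^LV^L$ implies (3) on $\hat X$. Hence $W_z\ge V(\cdot,z)-\epsilon$ on $D_0$. Evaluating the objective of $\mathbb T^LV^L(x,z)$ at a maximizer $y\in X_\rho$ of (1) gives $V^L(x,z)\ge V(x,z)-\beta\epsilon$. ∎

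### A.5 Proof of Theorem 4U

Translating $X$ does not affect the method, so assume $0\in X$. Let $\|q\|_*=\max_{v\in X-X}q\cdot v$. By (19), every supergradient of $V(\cdot,z)$ at a point of $X_\rho$ lies in the ball $\|q\|_*\le\Delta/\rho^2$.

Choose $q^1,\dots,q^n$ in this ball with the largest absolute determinant. By Cramer's rule, $D_0=\{\sum_ic_iq^i:|c_i|\le1\}$ contains the ball. Put $D=2D_0$, so that $D_0+\frac14(D-D)=D$. The concave functions $F_z=V^*(\cdot,z)$ are 1-Lipschitz for $\|\cdot\|_*$, so they vary by at most $S=4n\Delta/\rho^2$ on $D$.

For $(q_{z'})\in D_0^Z$ write $\bar q=\sum_{z'}\pi(z'|z)q_{z'}$, and define the concave function $f_z(p,(q_{z'}))=r^*(p,-\beta\bar q,z)$. By (1),

$$V^*(p,z)=\min_{x\in X,\ y\in\Gamma(x,z)}\Big\{p\cdot x-r(x,y,z)-\beta\sum_{z'}\pi(z'|z)V(y,z')\Big\}.\tag{20}$$

Substituting $V(y,z')\le q_{z'}\cdot y-F_{z'}(q_{z'})$ shows that the left side of (2) is at least the right side.

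For equality, choose a minimizer $(x,y)$ in (20) with $y\in X_\rho$. Since $y$ is interior to $X$, the subdifferential sum rule applies (Rockafellar, 1970, Theorem 23.8). It gives supergradients $q_{z'}$ of $V(\cdot,z')$ at $y$ such that $(x,y)$ also attains $r^*(p,-\beta\bar q,z)$. These lie in $D_0$ and satisfy $F_{z'}(q_{z'})=q_{z'}\cdot y-V(y,z')$. So (2) holds.

Let $\bar P$ consist of the set from Lemma 3 and the $2^n$ vertices of $D$. Given a grid $\hat P\supset\bar P$ and $q\in D$, let $W_z(q)$ be the largest expectation of $(V^U)^*(\cdot,z)$ under a lottery on $\hat P$ with mean $q$. This function is concave, and $W_z\ge(V^U)^*(\cdot,z)$ on $\hat P\cap D$. Averaging over the lottery gives

$$\mathbb UV^U(\cdot,z)(y)\le q\cdot y-W_z(q)\qquad(y\in X,\ q\in D).\tag{21}$$

Substituting (21) into the analogue of (20) for $V^U=\mathbb T^UV^U$ proves (3) on $\hat P\cap D$. Hence $W_z\ge F_z-\epsilon$ on $D_0$.

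Finally, fix $(x,z)$ and a maximizer $y\in X_\rho$ in (1). The sum rule gives supergradients $q_{z'}\in D_0$ at $y$ such that $y$ maximizes $r(x,y',z)+\beta\bar q\cdot y'$ over $y'\in\Gamma(x,z)$. By (21),

$$V^U(x,z)\le r(x,y,z)+\beta\sum_{z'}\pi(z'|z)\big(q_{z'}\cdot y-F_{z'}(q_{z'})+\epsilon\big)=V(x,z)+\beta\epsilon.\qquad∎$$

### A.6 Proof of Lemma 5

Let $\psi(u)=\sqrt{1+|u|^2}-1$. This function is convex and 1-Lipschitz, and its Hessian is at least $10^{-3/2}I$ on $|u|\le3$. Put

$$\Psi_t=\mathrm E\psi(u_t)+3\sum_{s<t}\mathrm E\delta_s\quad(t\le H),\qquad\Psi_t=\Psi_H\quad(t>H).$$

By Jensen's inequality $\Psi_t$ is non-decreasing, with $\Psi_0=0$. By (4), $\Psi_H\le3c_0$.

Fix $t$, and for $t\le s\le H$ define

$$B_s=\psi(u_s)-\psi(u_t)-\nabla\psi(u_t)\cdot(u_s-u_t)+2\sum_{i=t}^{s-1}\delta_i.$$

The first three terms form a non-negative, convex, 2-Lipschitz function of $u_s$. So $B_s$ is a non-negative submartingale, and $\mathrm EB_s\le\Psi_s-\Psi_t$.

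Let $a=1/(2\sqrt d)$. Consider a block $[K,2K)$, where $K=2^ik_{j-1}\le k_j$ for some $1\le j\le d$ and integer $i\ge0$. These blocks cover $[1,k_d]$. For an integer $k$ in the block, $kq\omega_j$ lies in $(K/(2k_j),2)$ modulo $2\pi$. Therefore

$$|1-e^{\mathrm ik\omega_j}|\ge|1-e^{\mathrm ikq\omega_j}|/q\ge K/(\pi qk_j).$$

Suppose that $|u_t|\le a$ and that $X_{t+k}=X_t$ for such a $k$, with $t+k\le H$. Then $x_0+u_{t+k}=Q^{-k}(x_0+u_t)$, and so $|u_{t+k}|\le3$. The component of $x_0+u_t$ in the $j$th plane has length at least $a$. Using $q^2k_j^2=Hk_{j-1}$, we get

$$B_{t+k}\ge c|u_{t+k}-u_t|^2\ge\frac{cK^2}{Hk_{j-1}}.$$

By Doob's maximal inequality, the probability of this event, summed over $t=1,\dots,H$, is at most

$$\frac{CHk_{j-1}}{K^2}\sum_{t=1}^H(\Psi_{t+\lfloor2K\rfloor}-\Psi_t)\le\frac{CHk_{j-1}}{K^2}\cdot2K\Psi_H\le Cc_02^{-i}H.$$

Also, $\Pr(|u_t|>a)\le\Psi_H/\psi(a)\le Cc_0$.

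Call $t\in\{1,\dots,H\}$ *good* if $X_{t+k}\ne X_t$ for all integers $1\le k\le\min\{k_d,H-t\}$. Summing over $i$ and $j$, the expected number of times that are not good is at most $Cc_0H$. For small $c_0$, some realization therefore has at least $H/2$ good times. Two good times with the same state are more than $k_d$ apart, so each point of $G$ occurs at no more than $1+H/k_d\le2H/k_d$ of them. Hence $|G|\ge k_d/4$. ∎

### A.7 Proof of Theorem 6L

Set $\epsilon=\epsilon_n=\min\{1,(c_0/30)^2\}$, and suppose $V^L\ge V-\epsilon$. The path $Q^tx_0$ is feasible, so $V(x_0)=0$.

Starting from $X_0=x_0$, let $Y_t$ attain the maximum in $\mathbb T^LV^L(X_t)$, and draw $X_{t+1}\in\hat X$ from a lottery attaining $\mathbb LV^L(Y_t)$. In the notation of Lemma 5, $\delta_t=|Y_t-QX_t|$. So $\sum_t\beta^t\mathrm E\delta_t=-V^L(x_0)\le\epsilon$. Since $\beta^H\ge1/4$, we get $\sum_{t\le H}\mathrm E\delta_t\le4\epsilon$.

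Let $w=\mathrm E_Hu_{H+1}$. Then $|x_0+w|=|Y_H|\le1$, so $|w|^2\le-2x_0\cdot w$ and $\mathrm E|w|^2\le2|\mathrm Eu_{H+1}|\le8\epsilon$. As $|u_H|\le|w|+\delta_H$, the left side of (4) is at most $\sqrt{8\epsilon}+4\epsilon\le c_0$. Thus $|\hat X|\ge(H/q^2)^\gamma/4$ whenever $Q$ is $(H,q)$-tuned. Taking $q=1$ proves (i).

For (ii), let $O_q\subset\mathbb R^d$ be the set of angle vectors that are $(\lceil e^q\rceil,q)$-tuned. It is open, non-empty, and periodic with period $2\pi/q$ in each coordinate. So $\bigcup_{q\ge m}O_q$ is open and dense for every $m$. By Baire's theorem, some $\omega$ lies in infinitely many $O_q$. For the corresponding $H=\lceil e^q\rceil$ we have $q\le\log H$, which gives the claim. ∎

### A.8 Proof of Theorem 6U

Let $\epsilon=\epsilon_n$ be as above, and suppose $V^U\le V+\epsilon$.

For $x,y$ in the unit ball, $|Qx|^2-|y|^2\le2|y-Qx|$. So $-|x|^2$ solves the Bellman equation on that ball, with $y=Qx$, and it equals $V$ there. The convex function $x_0\cdot x-V(x)$ has a local minimum at $-x_0/2$, and hence a global one. Thus $V^*(x_0)=-1/4$, and $w=(V^U)^*$ satisfies $w(x_0)\ge-1/4-\epsilon$.

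Write the minimum defining $\mathbb UV^U$ as a minimum over lotteries $\mu$ on $\hat P$, and let $q_\mu$ be the mean of $\mu$. The minimax theorem then gives the formula of FW's Theorem 3U, at every $p\in\mathbb R^n$:

$$w(p)=\max_\mu\Big\{r^*(p,-\beta q_\mu)+\beta\sum_{\hat p}\mu(\hat p)w(\hat p)\Big\}.$$

Starting from $X_0=x_0$, draw $X_{t+1}\in\hat P$ from an optimal lottery at $X_t$. Then $w(x_0)=\sum_t\beta^t\mathrm E\,r^*(X_t,-\beta\mathrm E_tX_{t+1})$.

Define $u_t$ as in Lemma 5, and put

$$v_t=\frac{u_t-\beta\mathrm E_tu_{t+1}}{1-\beta},\qquad\zeta=(1-\beta)\sum_t\beta^t\mathrm E|v_t|.$$

Since $u_t$ is bounded,

$$u_t=(1-\beta)\sum_{k\ge0}\beta^k\mathrm E_tv_{t+k}.\tag{22}$$

Let $\hat v_t=v_t/|v_t|$, or zero if $v_t=0$. The pair $x=-Q^t(x_0+\sqrt\epsilon\,\hat v_t)/2$, $y=Qx$ is feasible. Using it in the definition of $r^*$ gives

$$r^*(X_t,-\beta\mathrm E_tX_{t+1})\le(1-\beta)\Big(-\frac14-\frac{x_0\cdot v_t}2-\frac{\sqrt\epsilon\,|v_t|}2+\frac\epsilon4\Big).$$

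Take expectations and sum with weights $\beta^t$. The terms in $x_0\cdot v_t$ sum to zero, by (22) at $t=0$. We obtain $-\epsilon\le-\sqrt\epsilon\,\zeta/2+\epsilon/4$, that is, $\zeta\le\frac52\sqrt\epsilon$.

By (22), $\mathrm E|u_t|\le\beta^{-t}\zeta\le4\zeta$ for $t\le H$. Also, $\delta_t=(1-\beta)|\mathrm E_tu_{t+1}-v_t|$, so $\sum_{t<H}\mathrm E\delta_t\le8\zeta$. The left side of (4) is therefore at most $12\zeta\le30\sqrt\epsilon\le c_0$, and Lemma 5 gives $|\hat P|\ge H^\gamma/4$. ∎
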